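# Online Non-Convex Optimization with Imperfect Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the static regret theorem of Héliou, Martin, Mertikopoulos and Rahier for dual averaging with non-convex losses and inexact loss models. The proof keeps the original constants and rates, and it covers every admissible regularizer and adaptive adversaries. Both assertions of the theorem follow from one inequality for a random comparator, which we obtain by conditioning the comparator on the history of play. No convex conjugates or auxiliary runs of the algorithm are needed. We also show that the companion dynamic regret theorem fails as stated, and we recover its rate with restarts.

## 1. Introduction

This note is about the following repeated game:

1. In round $t=1,2,\dots$, a learner draws an action from a probability density $p_t$ on a convex body $\mathcal K\subset\mathbb R^n$.
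2. The action is charged according to a Lipschitz, possibly non-convex function $\ell_t$, of which the learner sees only a noisy and biased model $\hat\ell_t$.

When the models are exact, the Hedge algorithm has regret of order $\sqrt T$ up to logarithms, as shown by Krichene et al. [6]. Krichene [5] treats other instances of Nesterov's dual averaging method [11]. For inexact models, the main theorem of Héliou et al. [3, Theorem 1] makes two assertions: an explicit bound on the expected regret against a *fixed* action, and a rate for the expected regret against the *best* action in hindsight.

The second assertion is not a formal consequence of the first. If the adversary reacts to the past, the best action is correlated with the noise, which then no longer averages out. The usual remedy is the "ghost iterate" technique of Nemirovski et al. [10]: one runs a second copy of the algorithm on the noise and compares the two trajectories. This is the route taken in [3], and it remains in current use [14, 17].

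**Our contributions and related work.** We show that the second trajectory is unnecessary.

1. We bound the regret against a *random* comparator. The cost of its randomness is a Jensen gap of the regularizer, which vanishes for a fixed comparator.
2. We obtain the two assertions of [3, Theorem 1] from two choices of that comparator.
3. We give a counterexample to the dynamic bound [3, Theorem 2], and prove that bound for a restarted algorithm.

| Step | Original proof [3] | With textbook tools [9, 10] | This note |
|---|---|---|---|
| Regret on the models | Conjugate and its derivative, Fenchel coupling, three-point identity | Follow-the-regularized-leader (FTRL) estimate | FTRL estimate |
| Noise at the best action | Second run of the algorithm | Second run of the algorithm | **Conditioning and Cauchy–Schwarz** |
| The two assertions | Separate arguments | Separate arguments | **One inequality** |

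*Table 1: Ingredients of the proofs.*

The original proof passes through nine intermediate statements. We know of no other published proof of the theorem. The simplest one we can assemble from the literature replaces its duality arguments with the FTRL analysis surveyed by McMahan [9], and keeps the ghost iterates. Compared with that proof, ours saves a construction more than it saves lines: there is no second sequence of infinite-dimensional minimizers to define, show measurable and compare with the first. Its place is taken by a conditional probability vector on a finite set.

Several ingredients are borrowed, although we prove everything we use. The FTRL estimate is standard [9], and the volume bound by homothety comes from [2, 6]. That uniform convexity controls the increments of a martingale goes back to Pisier [13]; see Neyman [12] for the entropy. Russo and Van Roy [15] track the posterior of the optimal action to bound Bayesian regret. Lattimore and Szepesvári [7, Section 4] extend this to general convex potentials, and their argument is the closest precedent for (8b) below. Our square-root term is analogous to the selection-bias and generalization bounds of [16, 8]. Our contribution is to use this idea in place of ghost iterates.

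The bandit results of [3] rest on a separate estimate specific to Hedge, and we do not discuss them.

## 2. Setup and preliminaries

### 2.1. The model

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with Lebesgue measure $\lambda(\mathcal K)>0$ and diameter $D$.

**Assumption 1.** Every $\ell_t\colon\mathcal K\to\mathbb R$ is $L$-Lipschitz and satisfies $\|\ell_t\|_\infty\le R$.

A *strategy* is a probability density on $\mathcal K$, and it is *simple* if it takes finitely many values. We write $\langle f,p\rangle=\int_{\mathcal K}fp$. For $\mathcal C\subseteq\mathcal K$ of positive measure, $u_{\mathcal C}=\mathbf 1_{\mathcal C}/\lambda(\mathcal C)$ is the uniform strategy on $\mathcal C$.

### 2.2. Measures of regret

For a strategy $\chi$ and an action $x\in\mathcal K$, put
$$
\operatorname{Reg}_\chi(T)=\sum_{t=1}^T\langle\ell_t,p_t-\chi\rangle,\qquad
\operatorname{Reg}_x(T)=\sum_{t=1}^T\big[\langle\ell_t,p_t\rangle-\ell_t(x)\big].\tag{1}
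$$
The *static regret* is $\operatorname{Reg}(T)=\max_{x\in\mathcal K}\operatorname{Reg}_x(T)$. The *dynamic regret* is $\operatorname{DynReg}(T)=\sum_t[\langle\ell_t,p_t\rangle-\min\ell_t]$. Unmarked sums over $t$ run from $1$ to $T$.

### 2.3. Feedback models

Let $\mathcal F_t$ be the history at the start of round $t$. Thus $p_t$ is $\mathcal F_t$-measurable, while $\ell_t$ and $\hat\ell_t$ are $\mathcal F_{t+1}$-measurable. Random functions are taken to be jointly measurable, and the losses may depend on the past. Write
$$
\hat\ell_t=\ell_t+b_t+z_t,\qquad b_t=\mathbb E[\hat\ell_t-\ell_t\mid\mathcal F_t].
$$
As in [3], the feedback is described by deterministic bounds
$$
\|b_t\|_\infty\le B_t,\qquad
\mathbb E[\|z_t\|_\infty^2\mid\mathcal F_t]\le\sigma_t^2,\qquad
\mathbb E[\|\hat\ell_t\|_\infty^2\mid\mathcal F_t]\le M_t^2.\tag{2}
$$
By Minkowski's inequality, one may always take $\sigma_t=M_t+R+B_t$. By Fubini's theorem,
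$$
\mathbb E\langle z_t,q\rangle=0\quad\text{for every $\mathcal F_t$-measurable strategy }q.\tag{3}
$$

## 3. Regularizers and dual averaging

A *decomposable regularizer* has the form $h(p)=\int_{\mathcal K}\theta(p)$. Its domain $\mathcal P$ is a convex set of strategies containing all the simple ones. We only need $\theta\colon[0,\infty)\to\mathbb R$ to be continuous, convex and differentiable on $(0,\infty)$, with $\theta(0)=0$. This includes the $C^2$ kernels of [3] and the Hedge kernel $\theta(z)=z\log z$.

In [3], strong convexity refers to a norm with $\|\cdot\|_1\le\alpha\|\cdot\|$. It says that at every $q$ where $h$ is subdifferentiable, some subgradient $\nabla h(q)$ satisfies
$$
h(p)\ge h(q)+\langle\nabla h(q),p-q\rangle+\tfrac K2\|p-q\|^2\qquad(p\in\mathcal P).\tag{4}
$$
Put $m=K/\alpha^2$. We use (4) only in its familiar chord form,
$$
h((1-s)p+sp')\le(1-s)h(p)+sh(p')-\tfrac m2s(1-s)\|p-p'\|_1^2,\tag{5}
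$$
for $p,p'\in\mathcal P$ and $s\in[0,1]$. Appendix A checks that (4) implies (5).

Let $\phi(z)=z\,\theta(1/z)$. This is the slope of the chord of $\theta$ over $[0,1/z]$, so $\phi$ is nonincreasing. By Jensen's inequality, $u_{\mathcal K}$ minimizes $h$. Hence $g=h-h(u_{\mathcal K})$ is nonnegative, and
$$
g(u_{\mathcal C})=\phi(\lambda(\mathcal C))-\phi(\lambda(\mathcal K)).\tag{6}
$$

Given deterministic learning rates $\eta_1\ge\eta_2\ge\dots>0$, *dual averaging* plays
$$
p_t=\operatorname*{arg\,min}_{p\in\mathcal P}F_t(p),\qquad
F_t(p)=\sum_{\tau<t}\langle\hat\ell_\tau,p\rangle+\frac{g(p)}{\eta_t}.\tag{DA}
$$
This is Algorithm 1 of [3] with its mirror map written out.

*Remark 1.* We have made explicit three conventions on which the proof in [3] also relies: $\theta(0)=0$, the learning rate is nonincreasing, and the history includes past losses and models. The last one is not needed for (9) below.

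## 4. General regret bounds

### 4.1. Static regret guarantees

Call $\chi$ a *random comparator* if it is an $\mathcal F_{T+1}$-measurable choice among finitely many fixed simple strategies $\chi_1,\dots,\chi_N$. Its *Jensen gap* is
$$
J(\chi)=\mathbb E\,h(\chi)-h(\mathbb E\chi).
$$
We have $0\le J(\chi)\le\mathbb E\,g(\chi)$, and $J(\chi)=0$ when $\chi$ is deterministic.

**Proposition 1.** *For every random comparator $\chi$, (DA) satisfies*
$$
\mathbb E\operatorname{Reg}_\chi(T)\le\frac{\mathbb E\,g(\chi)}{\eta_{T+1}}+2\sum_tB_t+\frac1{2m}\sum_t\eta_tM_t^2+\sqrt{\frac{2J(\chi)}m\sum_t\sigma_t^2}.\tag{7}
$$

The idea is to follow the forecast of the comparator,
$$
q_t=\mathbb E[\chi\mid\mathcal F_t]=\sum_{i=1}^N\mathbb P(\chi=\chi_i\mid\mathcal F_t)\,\chi_i .
$$
The noise of round $t$ correlates with $\chi$ only through the revision $q_{t+1}-q_t$. Each revision raises the expected value of $h$, and the total rise is at most $J(\chi)$. The same elementary argument controls the steps of the learner and those of the forecast.

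**Lemma 1.** *For all $t$,*
$$
F_t(p_{t+1})\ge F_t(p_t)+\frac m{2\eta_t}\|p_{t+1}-p_t\|_1^2,\tag{8a}
$$
$$
\mathbb E\,h(q_{t+1})\ge\mathbb E\,h(q_t)+\frac m2\,\mathbb E\|q_{t+1}-q_t\|_1^2.\tag{8b}
$$

Proposition 1 follows by summing these inequalities. Taking $\chi$ uniform on a small set then gives the main theorem. The proofs are in Appendix B.

**Theorem 1** (Héliou et al. [3, Theorem 1]). *Let $x\in\mathcal K$, and let $\mathcal C$ be a convex neighborhood of $x$ in $\mathcal K$. Then (DA) satisfies*
$$
\mathbb E\operatorname{Reg}_x(T)\le\frac{\phi(\lambda(\mathcal C))-\phi(\lambda(\mathcal K))}{\eta_{T+1}}+L\operatorname{diam}(\mathcal C)\,T+2\sum_tB_t+\frac{\alpha^2}{2K}\sum_t\eta_tM_t^2.\tag{9}
$$
*Suppose further that $\eta_t\propto t^{-\rho}$ with $\rho\in(0,1)$, and that $B_t=O(t^{-\beta})$ and $M_t^2=O(t^{2\mu})$ with $\beta,\mu\ge0$. Then, for every $\kappa\ge0$,*
$$
\mathbb E\operatorname{Reg}(T)=O\big(\phi(T^{-n\kappa})\,T^\rho+T^{1-\kappa}+T^{1-\beta}+T^{1+2\mu-\rho}\big).\tag{10}
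$$

*Remark 2.* No logarithmic factors are hidden in (10), and (B.4) below is an explicit version of it. For Hedge with unbiased models that are bounded in mean square, $\rho=\kappa=1/2$ gives $O(\sqrt T\log T)$.

*Remark 3.* If the losses are fixed in advance, the comparator used for (10) is deterministic. The last term of (7) then vanishes, and (8b) is not needed.

### 4.2. Dynamic regret guarantees

Let $V_T=\sum_{t<T}\|\ell_{t+1}-\ell_t\|_\infty$. For Hedge with the schedules of Theorem 1, [3, Theorem 2] asserts that, up to logarithms,
$$
\mathbb E\operatorname{DynReg}(T)=O\big(T^{1+2\mu-\rho}+T^{1-\beta}+T^{2\rho-2\mu}V_T\big).\tag{11}
$$
The argument there applies the static bound on successive time windows. That bound requires the cumulative model to start from zero, which in general holds only in the first window. An example of Jacobsen and Cutkosky [4, Section 4.1], adapted to densities, shows that (11) itself fails.

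**Proposition 2.** *On $\mathcal K=[0,1]$ there is a fixed sequence of losses satisfying Assumption 1, with $V_T=O(\log T)$, such that Hedge with exact models and any positive learning rates has $\operatorname{DynReg}(T)\ge T/4$ for infinitely many $T$.*

For this sequence, (11) with $\rho=1/3$, $\mu=0$ and $\beta=1$ would give order $T^{2/3}$. The restarts of Besbes et al. [1] restore the rate.

**Corollary 1.** *Assume the schedules of Theorem 1, with $0\le\rho-\mu\le1/2$. If Hedge resets its cumulative model to zero every $\Delta=\lceil T^{2\rho-2\mu}\rceil$ rounds, then*
$$
\mathbb E\operatorname{DynReg}(T)=O\big(T^{1+2\mu-\rho}\log T+T^{1-\beta}+T^{2\rho-2\mu}\,\mathbb E V_T\big).
$$

## Appendix A. Two facts about regularizers

This appendix matches our formulation to that of [3]. The first fact translates the definition of strong convexity. The second explains why (10) may omit the constant $\phi(\lambda(\mathcal K))$.

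**Lemma A.1.** *Condition (4) implies (5). Moreover, $\phi(z)\to\infty$ as $z\downarrow0$.*

*Proof.* Let $q=(1-s)p+sp'$. Suppose first that $p$ and $p'$ are simple and positive. Then $\theta'(q)$ is bounded, and integrating the tangent inequality for $\theta$ shows that it is a subgradient of $h$ at $q$. So (4) holds at $q$. Apply it to $p$ and to $p'$, and average with weights $1-s$ and $s$. The linear terms cancel, and $\|\cdot\|_1\le\alpha\|\cdot\|$ gives (5).

In general, put $p^j=(1-1/j)\,\Pi_jp+u_{\mathcal K}/j$, where $\Pi_j$ averages over the intersections of $\mathcal K$ with dyadic cubes of side $2^{-j}$. These strategies are simple and positive, and the map $p\mapsto p^j$ is affine. Jensen's inequality gives $h(p^j)\le h(p)$, and martingale convergence gives $p^j\to p$ a.e. and in $L^1$. Since $\theta$ is continuous and lies above an affine function, Fatou's lemma gives $h(q)\le\liminf_j h(q^j)$. Thus (5) passes to the limit.

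Finally, for $0<z\le\lambda(\mathcal K)$, apply (5) with $s=1/2$ to the uniform strategies on two disjoint sets of measure $z/2$. This gives $\phi(z/2)\ge\phi(z)+m/2$. As $\phi$ is nonincreasing, the second claim follows. ∎

## Appendix B. Regret derivations

### B.1. The basic inequalities

*Proof of Lemma 1.* Suppose that a real function $f$ satisfies
$$
f(0)\le f(s)\le(1-s)f(0)+sf(1)-c\,s(1-s)\qquad(0<s<1).
$$
Subtracting $f(0)$, dividing by $s$ and letting $s\downarrow0$ gives $f(1)\ge f(0)+c$. We apply this to
$$
f(s)=F_t\big((1-s)p_t+sp_{t+1}\big)\qquad\text{and}\qquad f(s)=\mathbb E\,h\big((1-s)q_t+sq_{t+1}\big),
$$
with $c$ the last term of (8a) and (8b), respectively.

In both cases the upper bound on $f(s)$ comes from (5). In the first case the lower bound holds because $p_t$ minimizes $F_t$. In the second, $(1-s)q_t+sq_{t+1}$ has conditional mean $q_t$ given $\mathcal F_t$, so the lower bound is Jensen's inequality for $\theta$, integrated over $\mathcal K$. ∎

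*Proof of Proposition 1.* Since $\ell_t=\hat\ell_t-b_t-z_t$ and $\|\chi-p_t\|_1\le2$,
$$
\operatorname{Reg}_\chi(T)\le\sum_t\langle\hat\ell_t,p_t-\chi\rangle+\sum_t\langle z_t,\chi-p_t\rangle+2\sum_tB_t.\tag{B.1}
$$

For the first sum, let $d_t=\|p_{t+1}-p_t\|_1$. Using $g\ge0$ and $\eta_{t+1}\le\eta_t$, then (8a), and then minimizing over $d_t$, we get
$$
\begin{aligned}
F_{t+1}(p_{t+1})&\ge F_t(p_{t+1})+\langle\hat\ell_t,p_{t+1}\rangle\\
&\ge F_t(p_t)+\langle\hat\ell_t,p_t\rangle+\frac m{2\eta_t}d_t^2-\|\hat\ell_t\|_\infty d_t\\
&\ge F_t(p_t)+\langle\hat\ell_t,p_t\rangle-\frac{\eta_t}{2m}\|\hat\ell_t\|_\infty^2 .
\end{aligned}
$$
Sum over $t$. Since $F_1(p_1)=0$ and $F_{T+1}(p_{T+1})\le F_{T+1}(\chi)$, every sample path satisfies
$$
\sum_t\langle\hat\ell_t,p_t-\chi\rangle\le\frac{g(\chi)}{\eta_{T+1}}+\frac1{2m}\sum_t\eta_t\|\hat\ell_t\|_\infty^2.\tag{B.2}
$$

For the second sum, $z_t$ is $\mathcal F_{t+1}$-measurable, so $\mathbb E\langle z_t,\chi\rangle=\mathbb E\langle z_t,q_{t+1}\rangle$. Also, $\mathbb E\langle z_t,p_t\rangle=0=\mathbb E\langle z_t,q_t\rangle$ by (3). By Cauchy–Schwarz,
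$$
\mathbb E\sum_t\langle z_t,\chi-p_t\rangle=\sum_t\mathbb E\langle z_t,q_{t+1}-q_t\rangle\le\Big(\sum_t\sigma_t^2\Big)^{1/2}\Big(\sum_t\mathbb E\|q_{t+1}-q_t\|_1^2\Big)^{1/2}.
$$
By (8b) and $q_{T+1}=\chi$, the last sum is at most $\frac2m[\mathbb E\,h(\chi)-\mathbb E\,h(q_1)]$. By Jensen's inequality, this is at most $\frac2mJ(\chi)$. Taking expectations in (B.1) and (B.2) now gives (7). ∎

### B.2. Static regret

*Proof of Theorem 1.* If $x\in\mathcal C$ and $\lambda(\mathcal C)>0$, the Lipschitz property gives
$$
\operatorname{Reg}_x(T)\le\operatorname{Reg}_{u_{\mathcal C}}(T)+L\operatorname{diam}(\mathcal C)\,T.\tag{B.3}
$$
Apply Proposition 1 with $\chi=u_{\mathcal C}$, for which $J(\chi)=0$. Together with (6) and (B.3), this proves (9).

Next fix $\delta\in(0,1]$. Cover $\mathcal K$ by finitely many sets $\mathcal C_i$, each the intersection of $\mathcal K$ with a closed ball of radius $\delta D$ centered at a point $x_i\in\mathcal K$. By convexity, $\mathcal C_i$ contains $x_i+\delta(\mathcal K-x_i)$, which has measure $\delta^n\lambda(\mathcal K)$. Therefore
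$$
g(u_{\mathcal C_i})\le H:=\phi(\delta^n\lambda(\mathcal K))-\phi(\lambda(\mathcal K)).
$$
Let $\chi$ be the first of the $u_{\mathcal C_i}$ that minimizes $\sum_t\langle\ell_t,u_{\mathcal C_i}\rangle$. Then $J(\chi)\le\mathbb E\,g(\chi)\le H$, and (B.3) gives $\operatorname{Reg}(T)\le\operatorname{Reg}_\chi(T)+2\delta LDT$. Apply Proposition 1 and the arithmetic-geometric mean inequality
$$
\sqrt{\frac{2H}m\sum_t\sigma_t^2}\le\frac H{\eta_{T+1}}+\frac{\eta_{T+1}}{2m}\sum_t\sigma_t^2 .
$$
Since $\eta_{T+1}\le\eta_t$, we obtain
$$
\mathbb E\operatorname{Reg}(T)\le\frac{2H}{\eta_{T+1}}+2\delta LDT+2\sum_tB_t+\frac1{2m}\sum_t\eta_t(M_t^2+\sigma_t^2).\tag{B.4}
$$

It remains to substitute the schedules. For $\kappa=0$, (10) follows from $\operatorname{Reg}(T)\le2RT$. For $\kappa>0$ and large $T$, choose $\delta$ so that $\delta^n\lambda(\mathcal K)=T^{-n\kappa}$, and take $\sigma_t=M_t+R+B_t=O(t^\mu)$. By Lemma A.1, $H=O(\phi(T^{-n\kappa}))$. The four terms of (B.4) are then, in order,
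$$
O(\phi(T^{-n\kappa})T^\rho),\qquad O(T^{1-\kappa}),\qquad O(T^{1-\beta}+\log T),\qquad O(T^{1+2\mu-\rho}).
$$
The last term absorbs the logarithm because $\rho<1$. This proves (10). ∎

### B.3. Dynamic regret

*Proof of Proposition 2.* Let epoch $j=1,2,\dots$ consist of $2^j$ rounds with loss $x$, followed by $2^j$ rounds with loss $1-x$. Each switch adds $1$ to the variation, so $V_T=O(\log T)$.

Before any round $t$, the cumulative loss equals $a_tx$ plus a constant, with $a_t\ge0$. Hence $p_t(x)\propto e^{-\eta_ta_tx}$ is nonincreasing and has mean at most $1/2$. Every round with loss $1-x$ therefore adds at least $1/2$ to the dynamic regret, and the other rounds add a nonnegative amount. At the end of each epoch, half of all rounds have had loss $1-x$, so $\operatorname{DynReg}(T)\ge T/4$. ∎

*Proof of Corollary 1.* We use the window comparison of [1]. Suppose a window starts at round $\tau$, and let $x^*$ minimize $\ell_\tau$. For each $t$ in the window,
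$$
\ell_t(x^*)-\min\ell_t\le2\|\ell_t-\ell_\tau\|_\infty,
$$
which is at most twice the variation within the window. Thus $\operatorname{DynReg}(T)$ is at most $2\Delta V_T$ plus the sum of the static regrets of the windows.

Because of the resets, (B.4) applies to each window. For Hedge, $\phi(z)=-\log z$, and $m=1$ by Pinsker's inequality. Take $\delta=1/T$, so that $H=n\log T$. Since $\Delta\le T$, there are at most $2T/\Delta$ windows, and their expected static regrets sum to
$$
O\big((T/\Delta)\,T^\rho\log T+T^{1-\beta}+T^{1+2\mu-\rho}\big).
$$
Substituting $\Delta=\lceil T^{2\rho-2\mu}\rceil$ completes the proof. ∎
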